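\documentclass{article}
\usepackage{times,geometry,hyperref}
\usepackage{amsthm,amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Wcal}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{On Estimating $L_2^2$ Divergence in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that no amount of smoothness removes the curse of dimensionality from the estimation of $L_2^2$ divergence.
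In a fixed dimension $d$, it is known that $d/4$ derivatives give the parametric rate.
We prove that even when every partial derivative of every order is bounded by one, $\exp(d^{1-o(1)})$ samples are needed to improve on a constant guess.
The power of $d$ is sharp, since $\exp(O(d))$ samples suffice with a single bounded derivative.
The lower bound also holds for two-sample testing.
We further determine the minimax rates when $n$ and $d$ grow together, and show that the best constant in the parametric rate is $e^{\Theta(d)}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The $L_2^2$ divergence between two densities appears to be much easier to estimate than the densities themselves.
With $\beta \ge d/4$ derivatives its error is of order $n^{-1/2}$, and for bounded densities the asymptotic variance is bounded independently of $d$.
Krishnamurthy, Kandasamy, P\'oczos and Wasserman~\cite{kkpw} developed this theory for a kernel estimator, but their simulations deteriorated quickly as $d$ increased.
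Their first open question asks whether an analysis at fixed $d$ conceals a curse of dimensionality, for their method and for others.

We answer this question over a class chosen to be as favorable as possible.
The densities live on the unit cube, they lie between $0$ and $2$, and their partial derivatives up to order $\beta$ are bounded by one.
We allow $\beta=\infty$.
Our results are the following.
\begin{enumerate}
\item We give a risk bound for a projection estimator that is explicit in $n$, $d$ and $\beta$ (Theorem~\ref{thm:upper}).
\item We prove that, even for $\beta=\infty$, it takes $\exp(d^{1-o(1)})$ samples to distinguish two identical distributions from two almost mutually singular ones (Theorem~\ref{thm:lower}). This is our main result.
\item We deduce that the sample complexity at any fixed accuracy is $\exp(d^{1+o(1)})$ for every $\beta$ from $1$ to $\infty$. We also show that the best constant in the parametric rate is $e^{\Theta(d)}$ (Theorem~\ref{thm:second} and Corollary~\ref{cor:unit}).
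\item When the derivative bounds shrink with $d$, we find the minimax rates and the sample size at which the parametric rate begins (Corollary~\ref{cor:phase}).
\end{enumerate}

The new ingredient is a partition of unity (Theorem~\ref{thm:partition}).
Nonparametric lower bounds usually attach random signs to many disjoint bumps.
Functions with all derivatives bounded by one are entire, so here there are no compactly supported bumps.
Products of one-dimensional substitutes lose a constant factor in each coordinate, which leaves an exponentially small signal.
We instead take our bumps to be the output probabilities of a search procedure that sees the point $x$ only through noisy linear queries.
They are smooth because each coordinate enters few queries, and nearly disjoint because the output is nearly deterministic.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:estimator} defines the estimator.
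The results are stated in Section~\ref{sec:theory}.
Section~\ref{sec:proofs} proves the main lower bound, and Section~\ref{sec:discussion} describes what remains open.
The other proofs are in the appendix.

\section{Related Work}
\label{sec:related}

The fixed-dimension theory of quadratic functionals, including the elbow at $\beta=d/4$, goes back to Bickel and Ritov~\cite{br}, Birg\'e and Massart~\cite{bm} and Laurent~\cite{laurent}.
Two-sample versions appear in~\cite{kkpw14,kkpw,bs}.
In all of these the constants may depend on $d$.

Several papers address the role of dimension directly.
Ramdas et al.~\cite{ramdas} show that particular kernel and distance tests lose power as $d$ grows.
Arias-Castro et al.~\cite{aps} exhibit the curse for testing under finite H\"older smoothness.
McDonald~\cite{mcdonald} studies density estimation in growing dimension, with a lower bound built from compactly supported bumps that applies above a dimension-dependent sample size.
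Ingster and Suslina~\cite{is05} treat Sobolev ellipsoids in white noise, where the signal need not be pointwise bounded.
None of these gives a lower bound at constant accuracy for our class with $\beta=\infty$, and we know of no earlier one.

Functions with all partial derivatives bounded by one are a standard test case in numerical analysis.
Novak and Wo\'zniakowski~\cite{nw} proved the curse for approximating them in the supremum norm.
Deterministic integration has also received much attention; see~\cite{hnuw,ku}, and~\cite{ns} and its references for recent developments.
Bounds of those kinds do not imply ours.
A function can be large in supremum norm only on a set that a random sample never visits, and Monte Carlo integrates bounded functions at a dimension-free rate.
We need a very large family of functions that is fixed before the data are drawn and is well separated in $L_2$.

Our construction draws on several ideas from outside statistics.
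Kindler et al.~\cite{korw} use shared randomness to round points of $\RR^d$ in a noise-resistant way.
Hopkins et al.~\cite{hikly} show that replicable algorithms, whose output is nearly determined by their random seed, correspond to approximate tilings of small surface area.
Surface area is a first-derivative quantity, whereas we must control all derivatives.
The principle that an algorithm making few queries has low-degree output probabilities underlies the polynomial method~\cite{beals}.
We also use the Gumbel-max trick~\cite{mtm} and the isolation of a maximizer by random weights~\cite{mvv}, with weights arranged in a hierarchy reminiscent of Derrida's~\cite{derrida}.
To our knowledge, the search procedure and the resulting partition are new.

\section{The Estimator}
\label{sec:estimator}

Let $Q=[-1/2,1/2]^d$.
We observe independent samples $X_1,\ldots,X_n\sim p$ and $Y_1,\ldots,Y_n\sim q$ with $n\ge2$, where $p$ and $q$ are Lebesgue densities on $Q$.
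The estimand is
\[
D(p,q)=\int_Q (p(x)-q(x))^2\,dx .
\]
Let $\phi_k$, $k\in\{0,1,\ldots\}^d$, be the tensor-product Legendre polynomials, orthonormal on $Q$, and write $|k|=\sum_i k_i$.
For an integer $T\ge1$, set
\begin{align*}
\hat D_T=\frac{1}{n(n-1)}\sum_{i\ne j}\langle W_i,W_j\rangle,
\qquad W_i=\big(\phi_k(X_i)-\phi_k(Y_i)\big)_{|k|<T}.
\end{align*}
The vectors $W_i$ have $N_T=\binom{d+T-1}{d}$ coordinates.
This is a projection $U$-statistic of the type used in~\cite{laurent,kkpw14}.
Truncating by total degree lets one estimator serve both when $\log n$ is much smaller than $d$ and when it is much larger.

\section{Theoretical Properties}
\label{sec:theory}

We start with the function class.
Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

\begin{definition}
For $\beta\in\{1,2,\ldots,\infty\}$ and $0<\lambda\le1$, the class $\Pcal^\beta(\lambda)$ consists of the $\beta$ times continuously differentiable densities $p$ on $Q$ such that
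\[
\|D^r(p-1)\|_\infty\le\lambda^{|r|}\qquad\text{for all multi-indices $r$ with } 0\le|r|\le\beta .
\]
We call $s=\lambda^2d$ the \textbf{effective dimension}. The minimax risk is
\[
R_n=\inf_{\hat D}\ \sup_{p,q\in\Pcal^\beta(\lambda)}\big(\EE(\hat D-D(p,q))^2\big)^{1/2}.
\]
\end{definition}

The main case is $\lambda=1$, where $s=d$.
On the cube, our condition implies the $L_1$ derivative bounds of~\cite{kkpw} with constant $2$, and the asymptotic variance given there is at most $16$.
Since $0\le D\le4$, the constant guess $\hat D=2$ shows that $R_n\le2$.

\begin{theorem}
\label{thm:upper}
For all $p,q\in\Pcal^\beta(\lambda)$ and all integers $1\le j\le\min\{\beta,T\}$,
\[
\big(\EE(\hat D_T-D)^2\big)^{1/2}\le\frac{8}{\sqrt n}+\frac{8\sqrt{N_T}}{n}
+4\min\left\{\Big(\frac{es}{4T}\Big)^{j},\ \Big(\frac{e\lambda d}{2T}\Big)^{2j}\right\}.
\]
\end{theorem}

The bias bound is useless until $T$ is of order $s$, however many derivatives are available.
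At that point $N_T$ is already exponential in $s$.
Our main theorem shows that every estimator faces essentially the same obstacle.
Define
\[
\Lambda(m)=\exp\big(C_0\sqrt{\log m\,\log\log m}\big)=m^{o(1)},
\]
where $C_0$ is a sufficiently large universal constant, and let $m_0$ be another such constant.

\begin{theorem}
\label{thm:lower}
Let $m$ be an integer with $\max\{m_0,6\log n\}\le m\le d/2$. Then, for every $\beta\le\infty$,
\begin{align}
\label{eq:lower}
R_n\ge\Big(2-\frac{C}{\log m}\Big)\min\Big\{1,\frac{s}{3m\Lambda(m)}\Big\}^{\beta},
\end{align}
with the convention $1^\infty=1$.
If moreover $s\ge3m\Lambda(m)$, then every test of $p=q=1$ against
\[
\Big\{p,q\in\Pcal^\infty(\lambda):\ \tfrac12\textstyle\int|p-q|\ge1-C/\log m\Big\}
\]
has worst-case error probabilities whose sum is at least $1-2e^{-m/12}$.
\end{theorem}

The testing statement does not involve the $L_2$ norm.
It therefore also rules out estimating the total variation, Hellinger or Kullback--Leibler divergence at these sample sizes.

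Theorem~\ref{thm:lower} describes the sample sizes at which nothing can be learned.
A more conventional argument covers the later stage, where the error is small but not yet parametric.

\begin{theorem}
\label{thm:second}
Let $d\ge2$ and $1\le T\le d$. Put $\theta=\int_{-1/2}^{1/2}\sin^2(\lambda x)\,dx$ and $b_T=\binom dT\theta^T(1-\theta)^{d-T}$. Then, for every $\beta\le\infty$,
\[
R_n\ge c\min\left\{\frac{b_T}{d\log d},\ \frac1n\binom dT^{1/2}\right\}.
\]
\end{theorem}

Together these results answer the question of~\cite{kkpw}.

\begin{corollary}
\label{cor:unit}
Let $\lambda=1$.
\begin{enumerate}
\item[(a)] Fix $\epsilon\in(0,2)$, and let $n_\epsilon$ be the smallest $n$ with $R_n\le\epsilon$. For all large $d$ and all $1\le\beta\le\infty$,
\[
d\,\exp\big(-C\sqrt{\log d\,\log\log d}\big)\le\log n_\epsilon\le Cd/\epsilon .
\]
\item[(b)] For all large $d$ and all $\beta\ge d/4$, we have $1.06^d\le\sup_n\sqrt n\,R_n\le20\cdot3^d$.
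\item[(c)] For all large $d$ and all $\beta\ge d/2$, we have $R_n\ge d^{-3}$ when $n\le1.14^d$, and $R_n\le20/\sqrt n$ when $n\ge67^d$.
\end{enumerate}
\end{corollary}

By part (a), passing from one derivative to infinitely many changes $\log n_\epsilon$ by a factor of at most $d^{o(1)}$.
By part (c), the dimension-free parametric bound does eventually hold, but only after exponentially many observations.

We next let the effective dimension be any power of $d$ up to the first.

\begin{corollary}
\label{cor:phase}
Fix $\alpha\in(0,1]$ and $\gamma>0$. Let $s=d^\alpha$ and $n=\lceil\exp(d^\gamma)\rceil$, and let $d\to\infty$.
\begin{enumerate}
\item[(a)] If $\gamma<\alpha$, then $R_n\to2$ for every $\beta\le\infty$.
\item[(b)] If $\alpha<\gamma<1$ and $\beta$ is fixed and finite, then $R_n=(s/\log n)^{\beta+o(1)}$.
\item[(c)] If $\alpha<\gamma<(1+2\alpha)/3$ and $\beta=\infty$, then $R_n=n^{-\frac{2(\gamma-\alpha)}{1+\gamma-2\alpha}+o(1)}$.
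\item[(d)] If $\gamma>(1+2\alpha)/3$ and $\beta=\infty$, then $R_n\asymp n^{-1/2}$.
\end{enumerate}
In cases (b)--(d), the rate is attained by $\hat D_T$ for a suitable $T$.
\end{corollary}

Finally, we state the result behind Theorem~\ref{thm:lower}.
Let $\Bcal(\omega)$ be the space of bounded continuous functions on $\RR^d$ whose distributional Fourier transform is supported in $[-\omega,\omega]^d$.
Bernstein's inequality~\cite{nikolskii} states that
\begin{align}
\label{eq:bernstein}
\|D^rf\|_\infty\le\omega^{|r|}\|f\|_\infty\qquad\text{for all }f\in\Bcal(\omega)\text{ and all }r,
\end{align}
with both norms taken over $\RR^d$.

\begin{theorem}
\label{thm:partition}
Let $m_0\le m\le d$ and $\omega^2d\ge m\Lambda(m)$.
There are nonnegative functions $u_\sigma\in\Bcal(\omega)$, indexed by $\sigma\in\{\pm1\}^m$, such that
\[
\text{(i) }\sum_\sigma u_\sigma=1\text{ on }\RR^d,\qquad
\text{(ii) }\max_\sigma\int_Qu_\sigma\le e^{-m/2},\qquad
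\text{(iii) }\int_Q\max_\sigma u_\sigma\ge1-\frac{C}{\log m}.
\]
\end{theorem}

Thus the $u_\sigma$ behave like the indicators of a partition of $Q$ into exponentially many small cells.
When $\omega=1$ we may take $m=d^{1-o(1)}$, and by~\eqref{eq:bernstein} every sum $\sum_\sigma\pm u_\sigma$ has all of its derivatives bounded by one.
Some loss relative to $m\asymp d$ is unavoidable:

\begin{proposition}
\label{prop:barrier}
Let $d$ be large, and let $u\in\Bcal(1)$ satisfy $0\le u\le1$ and $\int_Qu^2>\frac12\int_Qu$. Then $\int_Qu\ge\exp(-Cd/\log d)$.
\end{proposition}

Indeed, for large $m$, properties (i) and (iii) give $\sum_\sigma\int_Q u_\sigma^2>\frac12=\frac12\sum_\sigma\int_Q u_\sigma$.
The proposition then applies to some $u_\sigma$.
So when $\omega=1$, no family can satisfy (i)--(iii) with $m$ larger than $Cd/\log d$.

\section{Proofs}
\label{sec:proofs}

We first construct the partition and then convert it into a lower bound.

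\subsection{Proof of Theorem~\ref{thm:partition}}

We will reduce $x$ to a vector $y\in\RR^m$ of block sums, and assign to $y$ a label $\sigma\in\{\pm1\}^m$ close to its vector of signs.
The exact signs are unsuitable, because some $y_i$ will be very near zero.
We therefore let the label maximize a randomly perturbed score.
The perturbations are placed on a tree so that each node has only a few competitive partial labels, and a few noisy queries suffice to compare them.

We use the parameters
\[
K=\lceil2\log m\rceil,\quad M=21K,\quad L=\left\lceil\sqrt{\frac{\log m}{\log\log m}}\,\right\rceil,\quad B=\lceil m^{1/L}\rceil,\quad \tau_\ell=K^{-\ell},\quad\delta=\frac{\tau_L}{2BK}.
\]

\paragraph{Step 1: Scores on a tree.}
For $\ell=0,\ldots,L$, the nodes at level $\ell$ are the nonempty sets of the form $\{1,\ldots,m\}\cap((i-1)B^\ell,iB^\ell]$.
Nodes at different levels are regarded as distinct.
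The children of a node are the nodes one level down that it contains.
Each node has at most $B$ children, level $L$ consists of the root alone, and there are at most $3m$ nodes.

For each non-leaf node $v$ and each $\sigma\in\{\pm1\}^v$, draw an independent standard Gumbel variable $G_v(\sigma)$, so that $e^{-G_v(\sigma)}$ is standard exponential.
We call this collection the \emph{seed}.
Given $y\in\RR^m$, define $H_v(\sigma)=\sigma y_i$ at a leaf $v=\{i\}$.
At a node $v$ of level $\ell\ge1$, define
\[
H_v(\sigma)=\sum_{w\text{ child of }v}H_w(\sigma_w)+\tau_\ell\,G_v(\sigma),
\]
where $\sigma_w$ is the restriction of $\sigma$ to $w$.
Note that $H_v(\sigma)-\sum_{i\in v}\sigma_iy_i$ does not depend on $y$.
For a node $v$ at level $\ell\ge0$, let
\[
\Delta_v(\sigma)=\frac{\max H_v-H_v(\sigma)}{\tau_\ell},\qquad\Wcal_v(t)=\{\sigma:\Delta_v(\sigma)\le t\}.
\]

We need two facts about Gumbel perturbations.

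\begin{lemma}
\label{lem:gumbel}
Let $a_j$ be finitely many real numbers, let $\pi_j=e^{a_j}/\sum_ie^{a_i}$, and let $G_j$ be independent standard Gumbel variables.
Put $\Delta_j=\max_i(a_i+G_i)-(a_j+G_j)$. For $t\ge0$ and integers $k\ge1$,
\[
\PP(\Delta_j\le t)\le e^t\pi_j,\qquad\PP\big(\#\{j:\Delta_j\le t\}>k\big)\le(1-e^{-t})^k.
\]
\end{lemma}

\begin{proof}
The variables $E_j=e^{-a_j-G_j}$ are independent exponentials with rates $e^{a_j}$.
We have $\Delta_j\le t$ exactly when $E_j\le e^t\min_{i\ne j}E_i$.
This has probability $e^t\pi_j/(e^t\pi_j+1-\pi_j)\le e^t\pi_j$.

For the second bound, realize the $E_j$ as the first arrivals of independent Poisson processes.
Let $S_1<S_2<\cdots$ be the arrivals of their superposition.
If more than $k$ indices satisfy $\Delta_j\le t$, then $S_1/S_{k+1}\ge e^{-t}$.
This ratio is distributed as the minimum of $k$ independent uniform variables on $[0,1]$.
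\end{proof}

\begin{lemma}
\label{lem:seed}
For each fixed $y$, the following hold together with probability at least $1-C/\log m$ over the seed.
\begin{enumerate}
\item[(A)] $|\Wcal_v(3)|\le M$ for every node $v$.
\item[(B)] If $w$ is a child of $v$ and $\sigma\in\Wcal_v(1)$, then $\sigma_w\in\Wcal_w(1)$.
\item[(C)] $\Wcal_{\rm root}(1/K)$ has exactly one element.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a node $v$ at level $\ell\ge1$ and condition on the Gumbel variables at lower levels.
We apply Lemma~\ref{lem:gumbel} with $a_\sigma=\sum_wH_w(\sigma_w)/\tau_\ell$.

By its second bound, (A) fails at $v$ with probability at most $(1-e^{-3})^{21K}\le e^{-K}$, and (C) fails with probability at most $1-e^{-1/K}\le1/K$.
Property (A) is trivial at the leaves.

Summing its first bound gives $\EE|\Wcal_v(t)|\le e^t$.
For $t\ge1$ this also holds at the leaves.
To prove (B), observe that $\pi$ is the product over the children $w$ of the distributions $\pi_w\propto\exp(H_w/\tau_\ell)$.
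Since $\tau_{\ell-1}=K\tau_\ell$,
\[
\pi_w(\sigma_w)\le\frac{\pi_w(\sigma_w)}{\max\pi_w}=e^{-K\Delta_w(\sigma_w)}.
\]
Sum the first bound of Lemma~\ref{lem:gumbel}, with $t=1$, over all $\sigma$ such that $\Delta_w(\sigma_w)>1$.
This shows that (B) fails for the pair $(v,w)$ with probability at most
\[
e\,\EE\,\pi_w(\Delta_w>1)\le e\sum_{j\ge1}e^{-Kj}\,\EE|\Wcal_w(j+1)|\le e^2\sum_{j\ge1}e^{-(K-1)j}\le2e^{3-K}.
\]
As $e^{-K}\le m^{-2}$, a union bound over the nodes completes the proof.
\end{proof}

\paragraph{Step 2: Finding the maximizer with noisy queries.}
Let $\rho$ be the probability density proportional to
\[
\left(\frac{\sin(2z/\delta)}{2z/\delta}\right)^{2K}.
\]
It is even, and its Fourier transform is supported in $[-4K/\delta,4K/\delta]$.
If $Z\sim\rho$, then
\begin{align}
\label{eq:noise}
\PP(|Z|>\delta)\le\frac{\int_2^\infty z^{-2K}dz}{\int_0^1(\sin z/z)^{2K}dz}\le2(2\sin1)^{-2K}\le2e^{-K}.
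\end{align}
A \emph{query} $(v,\sigma)$ returns $\sum_{i\in v}\sigma_iy_i+Z$, with a fresh $Z\sim\rho$.
Given the seed, this provides an estimate of $H_v(\sigma)$ with error $Z$.
The following procedure knows the seed, but has access to $y$ only through queries.
All ties are broken by a fixed order.
\begin{enumerate}
\item At each leaf $\{i\}$, make one query to obtain $\hat y_i=y_i+Z$. Set $\Lcal_{\{i\}}=\{\sigma\in\{\pm1\}:\sigma\hat y_i\ge-1\}$.
\item For $\ell=1,\ldots,L$ and each node $v$ at level $\ell$, query $(w,\sigma)$ for every child $w$ and every $\sigma\in\Lcal_w$.
Add the resulting estimates of the $H_w$ and the known term $\tau_\ell G_v$ to obtain an estimate $\hat H_v$ on $\prod_w\Lcal_w$.
Let $\Lcal_v$ consist of the elements of this product with $\hat H_v\ge\max\hat H_v-2\tau_\ell$.
If there are more than $M$ of them, keep only the best $M$.
\item Output the maximizer $\hat\sigma$ of $\hat H_{\rm root}$.
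\end{enumerate}
Whatever the answers to the queries, each list has between $1$ and $M$ elements.
Hence there are at most $4mM$ queries, and each $y_i$ appears in at most $1+LM$ of them.
Also $\hat\sigma_i\in\Lcal_{\{i\}}$ for every $i$.

Suppose that (A)--(C) hold and that every noise variable has absolute value at most $\delta$.
We claim that
\begin{align}
\label{eq:sandwich}
\Wcal_v(1)\subseteq\Lcal_v\subseteq\Wcal_v(3)\qquad\text{for every node }v.
\end{align}
At a leaf, $\Wcal_{\{i\}}(t)=\{\sigma:\sigma y_i\ge-t/2\}$, so the claim follows from $\delta\le1/2$.

Now assume the claim for the children of $v$.
By (B), the product $\prod_w\Lcal_w$ contains $\Wcal_v(1)$, and in particular it contains the true maximizer of $H_v$.
On this product, $|\hat H_v-H_v|\le B\delta\le\tau_\ell/2$.
Each estimated gap to the maximum is therefore within $\tau_\ell$ of the true gap.
This proves~\eqref{eq:sandwich} for the list before truncation, and by (A) no truncation occurs.

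At the root, the same error bound gives $\Delta_{\rm root}(\hat\sigma)\le2B\delta/\tau_L=1/K$.
By (C), the output is the maximizer $\sigma^\star$ of $H_{\rm root}$, which is a function of $y$ and the seed only.
Lemma~\ref{lem:seed} and~\eqref{eq:noise} now show that, for every $y$,
\begin{align}
\label{eq:success}
\PP_{\text{seed, noise}}(\hat\sigma=\sigma^\star)\ge1-\frac{C}{\log m}-8mMe^{-K}\ge1-\frac{C'}{\log m}.
\end{align}

\paragraph{Step 3: The partition.}
Let
\[
\Omega=(1+LM)\,\frac{4K}{\delta}=8(1+LM)BK^{L+2}.
\]
Our choice of $L$ gives $\log\Omega\le C\sqrt{\log m\log\log m}$, and we fix $C_0$ so that $\Lambda(m)\ge400\,\Omega^2$.
Choose disjoint sets $J_1,\ldots,J_m\subseteq\{1,\ldots,d\}$, each of size $b=\lfloor d/m\rfloor\ge d/(2m)$.
For a fixed seed and $x\in\RR^d$, define
\[
y_i(x)=\frac{\omega}{\Omega}\sum_{j\in J_i}x_j,\qquad
u_\sigma(x)=\PP_{\rm noise}\big(\text{the procedure run on $y(x)$ outputs }\sigma\big).
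\]
These functions are nonnegative and satisfy (i).

We next show that $u_\sigma\in\Bcal(\omega)$.
Pad the procedure with queries that return pure noise, so that it always makes $N=4mM$ queries.
The vector $z\in\RR^N$ of answers then has density
\[
P_x(z)=\prod_{t=1}^N\rho\big(z_t-\langle a_t,y(x)\rangle\big),
\]
where $a_t\in\{0,\pm1\}^m$ is a function of $z_1,\ldots,z_{t-1}$.
For every $z$ and every $i$ we have $\sum_t|a_{t,i}|\le1+LM$.

Fix $z$ and apply Fourier inversion to each factor.
This writes $P_x(z)$ as an absolutely convergent integral of exponentials in $y$ with frequencies $\sum_t\eta_ta_t$, where $|\eta_t|\le4K/\delta$.
Each coordinate of such a frequency is at most $\Omega$ in absolute value.
Hence $x\mapsto P_x(z)$ belongs to $\Bcal(\omega)$.

The output is a function of $z$, so $u_\sigma(x)=\int_{A_\sigma}P_x(z)\,dz$ for a set $A_\sigma$ that does not depend on $x$.
By Scheff\'e's lemma, $u_\sigma$ is continuous.
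Let $\varphi$ be a Schwartz function whose Fourier transform is compactly supported outside $[-\omega,\omega]^d$.
Since $\iint P_x(z)|\varphi(x)|\,dz\,dx=\|\varphi\|_1<\infty$, Fubini's theorem gives $\int_{\RR^d}u_\sigma\varphi=0$.
Thus $u_\sigma\in\Bcal(\omega)$.

To prove (ii), let $x$ be uniform on $Q$.
The variables $\hat y_1,\ldots,\hat y_m$ are then independent and symmetric.
Every hyperplane section of the unit cube has volume at most $\sqrt2$~\cite{ball}, so a sum of $b$ coordinates of $x$ has density at most $\sqrt{2/b}$.
Since $\omega^2b\ge200\,\Omega^2$, the density of $\hat y_i$ is at most $1/10$.
Therefore, for every seed and every $\sigma$,
\[
\int_Qu_\sigma=\PP(\hat\sigma=\sigma)\le\prod_{i=1}^m\PP(\sigma_i\hat y_i\ge-1)\le0.6^m\le e^{-m/2}.
\]

Finally, \eqref{eq:success} gives $\EE_{\rm seed}\max_\sigma u_\sigma(x)\ge\EE_{\rm seed}\,u_{\sigma^\star}(x)\ge1-C/\log m$ for every $x$.
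Integrating over $Q$ shows that (iii) holds for some seed. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the standard second-moment method for mixtures~\cite{is03} in the following form.
Inner products are in $L_2(Q)$.

\begin{lemma}
\label{lem:mixture}
Let $f$ be a random function such that $1\pm f\in\Pcal^\beta(\lambda)$ and $\int f^2\ge\eta$ almost surely.
Let $f'$ be an independent copy, and put $\chi=\EE\exp(2n\langle f,f'\rangle)-1$.
Let $\PP_0$ be the law of the data when $p=q=1$, and let $\PP_1$ be the mixture law when $(p,q)=(1+f,1-f)$. Then
\[
{\rm TV}(\PP_0,\PP_1)\le\sqrt\chi/2\qquad\text{and}\qquad R_n\ge2\eta\,(1-\sqrt\chi/2).
\]
\end{lemma}

\begin{proof}
Since $\int f=0$ and $|f|\le1$, we have $\EE_0(d\PP_1/d\PP_0)^2=\EE(1+\langle f,f'\rangle)^{2n}\le1+\chi$.
This gives the first claim.
The divergence is $0$ under $\PP_0$ and at least $4\eta$ under each component of $\PP_1$.
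Since $|\hat D|+(4\eta-\hat D)_+\ge4\eta$, the two mean absolute errors sum to at least $4\eta(1-{\rm TV})$.
\end{proof}

Put $\omega=\max\{\lambda,\sqrt{3m\Lambda(m)/d}\}$ and $a=(\lambda/\omega)^\beta$.
Then $a^2$ is the last factor in~\eqref{eq:lower}.
Split $x=(x',x'')$ into two groups of coordinates, each of size at least $\max\{m,d/3\}$.
Apply Theorem~\ref{thm:partition} in the variables $x'$.

We use $x''$ to make the perturbations integrate to zero.
Let $Z$ have the Fej\'er density $(1-\cos z)/(\pi z^2)$, whose Fourier transform is supported in $[-1,1]$.
Define
\[
h(x'')=\EE\sign\Big(\omega\sum_jx''_j+Z\Big).
\]
Then $h$ is odd, $|h|\le1$ and $h\in\Bcal(\omega)$.
We have $\PP(|Z|>t)\le2/t$.
By the section bound used above, $\omega\sum_jx''_j$ has density at most $\sqrt{2/m}$ under the uniform distribution.
Taking $t=m^{1/4}$ gives
\[
\int(1-|h|)\le2t\sqrt{2/m}+2/t\le Cm^{-1/4}.
\]

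Let $\xi_\sigma$ be independent random signs, and set
\[
g_\xi(x)=h(x'')\sum_\sigma\xi_\sigma u_\sigma(x'),\qquad f=a\,g_\xi .
\]
Then $g_\xi\in\Bcal(\omega)$, $|g_\xi|\le1$ on $\RR^d$, and $\int_Qg_\xi=0$.
By~\eqref{eq:bernstein}, $\|D^rf\|_\infty\le a\omega^{|r|}\le\lambda^{|r|}$ whenever $|r|\le\beta$.
Hence $1\pm f\in\Pcal^\beta(\lambda)$.
Moreover $|\sum_\sigma\xi_\sigma u_\sigma|\ge2\max_\sigma u_\sigma-1$, so for every $\xi$,
\begin{align}
\label{eq:separation}
\int_Q|g_\xi|\ge1-\frac{C}{\log m}\qquad\text{and}\qquad\int_Qf^2\ge a^2\Big(1-\frac{2C}{\log m}\Big).
\end{align}

It remains to bound $\chi$.
Write $\langle f,f'\rangle=\xi^\top\Gamma\xi'$, where $\Gamma_{\sigma\sigma'}=a^2\int h^2\int u_\sigma u_{\sigma'}$.
The matrix $\Gamma$ is positive semidefinite, with nonnegative entries and trace at most one.
By (i) and (ii), its row sums are at most $e^{-m/2}$.
So both $\|\Gamma\|_{\rm op}$ and $\tr\Gamma^2$ are at most $e^{-m/2}$.

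Let $\zeta$ be a standard Gaussian vector, and let $t=2n\le2e^{m/6}$.
Two applications of $\cosh v\le e^{v^2/2}$ give
\[
\EE e^{t\xi^\top\Gamma\xi'}\le\EE e^{t^2\|\Gamma\xi\|^2/2}=\EE e^{t\zeta^\top\Gamma\xi}\le\EE e^{t^2\|\Gamma\zeta\|^2/2}=\det(I-t^2\Gamma^2)^{-1/2}\le e^{t^2\tr\Gamma^2},
\]
where we used $t^2\|\Gamma\|_{\rm op}^2\le1/2$.
Thus $\chi\le\exp(4e^{-m/6})-1\le8e^{-m/6}$.
Lemma~\ref{lem:mixture} and~\eqref{eq:separation} now give~\eqref{eq:lower}.

When $s\ge3m\Lambda(m)$ we have $\omega=\lambda$ and $a=1$.
The alternatives then lie in $\Pcal^\infty(\lambda)$ and satisfy $\frac12\int|p-q|=\int|g_\xi|$.
The testing claim follows from~\eqref{eq:separation} and the bound on ${\rm TV}(\PP_0,\PP_1)$. \qed

\section{Discussion}
\label{sec:discussion}

We have shown that the parametric rate for $L_2^2$ divergence does conceal a curse of dimensionality.
The curse affects every estimator, and it persists for bounded, infinitely smooth densities with bounded asymptotic variance.
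Our bounds are minimax statements, so they leave room for methods that exploit further structure, such as independence or a parametric form.

The lower bound extends with little change to other settings.
Its proof uses only that the coordinates are independent and symmetric, and that their normalized sums have density at most $\sqrt2$.
It therefore also holds when densities and divergence are taken with respect to the standard Gaussian measure.
In regression, taking labels $Y=\pm1$ with $\EE[Y\mid X]=g_\xi(X)$ gives the same second moment with $n$ in place of $2n$.
So nearly noiseless labels with an infinitely smooth regression function cannot be told apart from coin flips at these sample sizes.

We have not determined the exact order of $\log n_\epsilon$ when $\beta=\infty$ and $\lambda=1$.
Corollary~\ref{cor:unit} leaves a gap of $d^{o(1)}$, and Proposition~\ref{prop:barrier} shows that no partition of the kind in Theorem~\ref{thm:partition} can raise the lower bound to order $d$.
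It is open whether some estimator achieves a fixed accuracy with $e^{o(d)}$ samples.

\begin{thebibliography}{99}
\small
\bibitem{aps} E. Arias-Castro, B. Pelletier and V. Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. \emph{J. Nonparametr. Stat.}, 2018.
\bibitem{ball} K. Ball. Cube slicing in $\RR^n$. \emph{Proc. Amer. Math. Soc.}, 1986.
\bibitem{beals} R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM}, 2001.
\bibitem{bs} T. Berrett and R. Samworth. Efficient functional estimation and the super-oracle phenomenon. \emph{Ann. Statist.}, 2023.
\bibitem{br} P. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 1988.
\bibitem{bm} L. Birg\'e and P. Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.}, 1995.
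\bibitem{boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{derrida} B. Derrida. A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.}, 1985.
\bibitem{fg} M. Fradelizi and O. Gu\'edon. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. \emph{Discrete Comput. Geom.}, 2004.
\bibitem{hnuw} A. Hinrichs, E. Novak, M. Ullrich and H. Wo\'zniakowski. The curse of dimensionality for numerical integration of smooth functions II. \emph{J. Complexity}, 2014.
\bibitem{hikly} M. Hopkins, R. Impagliazzo, D. Kane, S. Liu and C. Ye. Replicability in high dimensional statistics. arXiv:2406.02628, 2024.
\bibitem{is03} Yu. Ingster and I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{is05} Yu. Ingster and I. Suslina. On estimation and detection of smooth function of many variables. \emph{Math. Methods Statist.}, 2005.
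\bibitem{kahane} J.-P. Kahane. \emph{Some Random Series of Functions}, 2nd edition. Cambridge University Press, 1985.
\bibitem{korw} G. Kindler, R. O'Donnell, A. Rao and A. Wigderson. Spherical cubes and rounding in high dimensions. In \emph{FOCS}, 2008.
\bibitem{ku} D. Krieg and M. Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.
\bibitem{kkpw14} A. Krishnamurthy, K. Kandasamy, B. P\'oczos and L. Wasserman. Nonparametric estimation of R\'enyi divergence and friends. In \emph{ICML}, 2014.
\bibitem{kkpw} A. Krishnamurthy, K. Kandasamy, B. P\'oczos and L. Wasserman. On estimating $L_2^2$ divergence. arXiv:1410.8372, 2014.
\bibitem{laurent} B. Laurent. Efficient estimation of integral functionals of a density. \emph{Ann. Statist.}, 1996.
\bibitem{mtm} C. Maddison, D. Tarlow and T. Minka. A* sampling. In \emph{NIPS}, 2014.
\bibitem{mcdonald} D. McDonald. Minimax density estimation for growing dimension. In \emph{AISTATS}, 2017.
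\bibitem{mvv} K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.
\bibitem{nikolskii} S. M. Nikol'skii. \emph{Approximation of Functions of Several Variables and Imbedding Theorems}. Springer, 1975.
\bibitem{ns} E. Novak and E. Sengelen Sevim. Optimal quadrature and the curse of dimensionality for a Veronese class. arXiv:2611.21004, 2026.
\bibitem{nw} E. Novak and H. Wo\'zniakowski. Approximation of infinitely differentiable multivariate functions is intractable. \emph{J. Complexity}, 2009.
\bibitem{ramdas} A. Ramdas, S. Reddi, B. P\'oczos, A. Singh and L. Wasserman. On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. In \emph{AAAI}, 2015.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

Let $\nu$ and $\Sigma$ be the mean and covariance of $W_1$.
Then $\|\nu\|^2\le D\le4$, and $\Sigma\preceq4I$ because $p,q\le2$.
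Hoeffding's decomposition gives
\[
\Var\hat D_T=\frac4n\nu^\top\Sigma\nu+\frac{2\tr\Sigma^2}{n(n-1)}\le\frac{64}{n}+\frac{64N_T}{n^2}.
\]
Put $f=(p-q)/2$ and $f_k=\langle f,\phi_k\rangle$.
The absolute bias is $4\sum_{|k|\ge T}f_k^2$, and $\|D^rf\|_\infty\le\lambda^{|r|}$ for $|r|\le\beta$.

Write $(k)_r=k(k-1)\cdots(k-r+1)$, extended to multi-indices by taking products.
Let $w^r(x)=\prod_i(1/4-x_i^2)^{r_i}$.
The Legendre polynomials satisfy the classical identity
\[
(-1)^{|r|}D^r\big(w^rD^r\phi_k\big)=c_{k,r}\,\phi_k,\qquad c_{k,r}=(k+r)_r\,(k)_r .
\]
We integrate by parts, noting that $w^r$ removes all boundary terms.
The functions $D^r\phi_k$ are then orthogonal for the weight $w^r$, with squared norms $c_{k,r}$, and $\int w^rD^rf\,D^r\phi_k=c_{k,r}f_k$.
For $|r|=j$, Bessel's inequality gives
\begin{align}
\label{eq:bessel}
\sum_kc_{k,r}f_k^2\le\int w^r(D^rf)^2\le(\lambda^2/4)^j .
\end{align}

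Now average over $r$ with the multinomial weights $j!/(r!\,d^j)$.
By Vandermonde's identity, the average of $(k)_r$ is $(|k|)_j/d^j$.
Also $c_{k,r}\ge\max\{(k)_r,(k)_r^2\}$.
So~\eqref{eq:bessel} and Jensen's inequality yield
\[
\sum_k(|k|)_j\,f_k^2\le(s/4)^j,\qquad\sum_k(|k|)_j^2\,f_k^2\le(\lambda d/2)^{2j}.
\]
For $|k|\ge T\ge j$ we have $(|k|)_j\ge(T!)^{j/T}\ge(T/e)^j$, which gives the stated bound on the bias. \qed

\section{Proof of Theorem~\ref{thm:second}}

Let $N=\binom dT$.
For each $S\subseteq\{1,\ldots,d\}$ of size $T$, define
\[
\psi_S(x)=\prod_{i\in S}\sin(\lambda x_i)\prod_{i\notin S}\cos(\lambda x_i).
\]
By parity, these functions have mean zero and are orthogonal on $Q$, with $\int_Q\psi_S^2=b_T/N$.
They lie in $\Bcal(\lambda)$, and $\sum_S\psi_S^2\le1$ on $\RR^d$.

Let $F=\sum_S\xi_S\psi_S$, with independent random signs $\xi_S$.
We bound $\|F\|_\infty$ by the Salem--Zygmund argument~\cite{kahane}.
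Take a grid with $8d$ points per period in each coordinate.
By~\eqref{eq:bernstein}, the value of $F$ at any point is within $(\pi/8)\|F\|_\infty$ of its value at the nearest grid point.
So $\|F\|_\infty$ is at most twice the maximum of $|F|$ over the grid.
Hoeffding's inequality gives
\[
\PP(\|F\|_\infty>2t)\le2(8d)^de^{-t^2/2}\le1/8\qquad\text{for }t^2=Cd\log d.
\]

Condition the signs on the event $\|F\|_\infty\le2t$.
Set $f=aF$, where
\[
\eta=a^2b_T=\min\big\{b_T/(4t^2),\ \sqrt N/(4n)\big\}.
\]
Then $1\pm f\in\Pcal^\infty(\lambda)$ by~\eqref{eq:bernstein}, and $\int f^2=\eta$.
Removing the conditioning costs a factor of at most $(8/7)^2$, so
\[
1+\chi\le(8/7)^2\cosh(2n\eta/N)^N\le(8/7)^2e^{1/8}<2 .
\]
Lemma~\ref{lem:mixture} gives $R_n\ge\eta$. \qed

\section{Proof of Corollaries~\ref{cor:unit} and~\ref{cor:phase}}

\begin{proof}[Proof of Corollary~\ref{cor:unit}]
For (a), apply Theorem~\ref{thm:lower} with $m=\lfloor d/(3\Lambda(d))\rfloor$.
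For large $d$, it gives $R_n>\epsilon$ whenever $n\le e^{m/6}$.
In the other direction, apply Theorem~\ref{thm:upper} with $j=1$ and $T=\lceil6d/\epsilon\rceil$.
The bias is at most $\epsilon/2$ and $N_T\le2^{d+T}$, so $e^{Cd/\epsilon}$ samples suffice.

For the upper bound in (b), take $j=\lceil d/4\rceil$ and $T=\lceil2dn^{1/d}\rceil$.
The bias is at most $4/\sqrt n$, and $N_T\le(e(d+T-1)/d)^d\le(3e)^dn$.

For the upper bound in (c), take $j=\lceil d/2\rceil$ and $T=\lceil2dn^{1/(2d)}\rceil$.
The bias is again at most $4/\sqrt n$, and $N_T\le(3e)^d\sqrt n\le n$ when $n\ge67^d$.

For the lower bounds, apply Theorem~\ref{thm:second} with $\theta=(1-\sin1)/2$ and with $T$ a mode of the ${\rm Binomial}(d,\theta)$ distribution.
Then $b_T\ge1/(d+1)$, and
\[
\binom dT^{1/(2d)}\longrightarrow\big(\theta^\theta(1-\theta)^{1-\theta}\big)^{-1/2}=1.148\ldots
\]
Hence $R_n\ge d^{-3}$ for $n\le1.14^d$ and large $d$.
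Taking $n=\lfloor1.14^d\rfloor$ gives the lower bound in (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
Theorem~\ref{thm:lower} with $m=\lceil6\log n\rceil$ gives (a) and the lower bound in (b).

Suppose $\alpha<\gamma<1$, and let $T=\lceil\kappa d^\gamma/\log d\rceil$ for a constant $\kappa>0$.
By Stirling's formula, both $N_T$ and $\binom dT$ equal $n^{\kappa(1-\gamma)+o(1)}$.
Since $\theta\asymp s/d$ and $s=o(\log n)$, both $(es/(4T))^T$ and $b_T$ equal $n^{-\kappa(\gamma-\alpha)+o(1)}$.

The upper bound in (b) follows from Theorem~\ref{thm:upper} with $\kappa=1$ and $j=\beta$.

For $\beta=\infty$, take $j=T$ and $\kappa=2/(1+\gamma-2\alpha)$, so that $1-\kappa(1-\gamma)/2=\kappa(\gamma-\alpha)$.
Theorems~\ref{thm:upper} and~\ref{thm:second} give
\[
n^{-\kappa(\gamma-\alpha)+o(1)}\le R_n\le8n^{-1/2}+n^{-\kappa(\gamma-\alpha)+o(1)}.
\]
The exponent $\kappa(\gamma-\alpha)$ crosses $1/2$ at $\gamma=(1+2\alpha)/3$.
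This proves (c), and also the upper bound in (d) when $\gamma<1$.

If $\gamma=1$ in (d), then $\alpha<1$, and we take $j=T=\lceil d/4\rceil$.
Then $N_T\le2^{5d/4}\le n$, and the bias is at most $4(e\lambda^2)^{d/4}=o(n^{-1/2})$.
If $\gamma>1$, the upper bound follows from Corollary~\ref{cor:unit}(c), since $\Pcal^\infty(\lambda)\subseteq\Pcal^\infty(1)$.

For the lower bound in (d), let $f(x)=\sin(d^{-1/2}\sum_ix_i)$, which lies in $\Bcal(\lambda)$ because $s\ge1$.
We have $\int f=0$ and $\int f^2\to(1-e^{-1/6})/2$.
Fix $q=1$, and compare $p=1+tf$ at $t=1/2$ and at $t=1/2+1/(2\sqrt n)$.
The $\chi^2$ divergence per observation is at most $1/(2n)$, so the two laws of the data are within total variation $1/2$.
The two values of $D$ differ by at least $\int f^2/(2\sqrt n)$.
Le Cam's two-point bound completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:barrier}}

We use the localization theorem of Fradelizi and Gu\'edon~\cite{fg}.
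Let $f_1$ and $f_2$ be continuous on $Q$, and suppose that some log-concave probability measure $\mu$ on $Q$ satisfies $\int f_1\,d\mu\ge0$.
Then the minimum of $\int f_2\,d\mu$ over all such measures is attained at a point mass, or at a measure with log-affine density on a segment.

Apply this with $f_1=u^2-u/2-\epsilon$ for a small $\epsilon>0$, and with $f_2=u$.
We obtain a measure $\mu$ of one of these two forms such that
\begin{align}
\label{eq:needle}
\int(u^2-u/2)\,d\mu>0,\qquad\int u\,d\mu\le\int_Qu .
\end{align}
If $\mu$ is a point mass, then $\int u\,d\mu>1/2$ and we are done.

Otherwise, parametrize the line through the segment by $\ell_1$ arc length, and let $g$ be the restriction of $u$ to this line.
Then $g$ is entire of exponential type at most one, and $0\le g\le1$ on $\RR$.
Consequently $|g'(z)|\le e^{|{\rm Im}\,z|}$.
Orient the line so that $\mu$ has density proportional to $e^{\kappa t}$ with $\kappa\ge0$.
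By~\eqref{eq:needle}, $g$ exceeds $1/2$ somewhere on the segment.
Place the origin at the last point of the segment where $g\ge1/4$, and write the segment as $[t_0,t_1]$.
Its length is at most $d$.

We have $g\ge1/8$ on $[-1/8,1/8]$.
Since the density of $\mu$ is nondecreasing, $\mu[t_1-1/8,t_1]\ge1/(8d)$.
If $t_1\le1/8$, these facts give $\int g\,d\mu\ge1/(64d)$, and we are done.
If $t_1>1/8$, then $g(0)=1/4$ and $t_0\le-1/4$.
Integrating over $[-1/8,0]$ gives
\[
\int g\,d\mu\ge e^{-\kappa t_1}/(64d).
\]
It remains to show that $\kappa t_1\le Cd/\log d$, and we may assume that $\kappa t_1\ge d/\log d$.

On $[0,t_1]$ we have $g/2-g^2\ge g/4$, and on $[t_0,0]$ we have $g^2-g/2\le1/2$.
So~\eqref{eq:needle} implies $\int_0^{t_1}g(t)e^{\kappa t}dt\le2d$.
Call a number $a$ \emph{admissible} if $1/16\le a\le t_1/2$ and $\kappa a\ge2\log(32d)$.
For such $a$, Jensen's inequality shows that the average of $\log g$ over $[a,2a]$ is at most $\log(2d/a)-\kappa a\le-\kappa a/2$.
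Hence
\begin{align}
\label{eq:dyadic}
\int_a^{2a}\frac{\log(1/g(t))}{1+t^2}\,dt\ge c\kappa .
\end{align}

On the other hand, the Poisson inequality for entire functions of exponential type at most one that are bounded on $\RR$~\cite{boas} states that, for $y>0$,
\[
\log|g(iy)|\le y+\frac1\pi\int_\RR\frac{y\log|g(t)|}{t^2+y^2}\,dt .
\]
At $y=1/10$, the derivative bound gives $|g(iy)|\ge1/8$.
Therefore
\begin{align}
\label{eq:logint}
\int_\RR\frac{\log(1/g(t))}{1+t^2}\,dt\le C .
\end{align}

For large $d$, the value $a=t_1/2$ is admissible, so~\eqref{eq:dyadic} and~\eqref{eq:logint} give $\kappa\le C$.
Thus $t_1\ge d/(C\log d)$.
It follows that $a=2^{-j}t_1$ is admissible for every $1\le j\le\frac12\log_2d$.
Summing~\eqref{eq:dyadic} over these values and using~\eqref{eq:logint} again gives $\kappa\le C/\log d$.
Since $t_1\le d$, the proof is complete. \qed

\end{document}
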